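\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\rankrel}{ReLU-rank}
\DeclareMathOperator{\ranksg}{sign-rank}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\topk}{top}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{The ReLU Decomposition of Sparse Random Matrices:\\ Sign Patterns, Optimal Error, and ReLU-Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A ReLU Matrix Decomposition (RMD) of rank $r$ represents an $m$-by-$n$ matrix as $\max(0,WH)$, using the $r(m+n)$ entries of $W$ and $H$. We study how much of a sparse random matrix these parameters can encode. Our results are asymptotic: $m\le n$, and $r$, $\log n$ and the average number $d\ge1$ of nonzeros per column are all $m^{o(1)}$. We first prove an upper bound theorem for sparse sign matrices: for $3\le r\le d$, the number of sign matrices with sign-rank at most $r$ and at most $dn$ positive entries is $m^{(1+o(1))\lfloor (r-1)/2\rfloor(m+n)}$. This exponent is less than half of the one given by Warren's theorem. We deduce that, on a random support, for $r\ge2$ and for any nonzero values, no rank-$r$ decomposition with a monotone nonlinearity reduces the squared Frobenius error asymptotically more than keeping the $\lfloor r/2\rfloor(m+n)$ largest entries does. RMD attains this limit when $r=o(d)$ and the nonzero values are drawn independently from a fixed bounded distribution. For a random binary matrix in this range, the optimal squared error is therefore the number of nonzeros minus $(1+o(1))\lfloor r/2\rfloor(m+n)$, so that each recovered entry costs two parameters when $r$ is even. Finally, for square random matrices with $d\to\infty$, we show that the ReLU-rank and the sign-rank lie between $(1-o(1))d$ and $1.27d$ with high probability. The exact constant in this last result remains open.
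\end{abstract}

\section{Introduction}

In a Nonlinear Matrix Decomposition (NMD), a matrix $X\in\R^{m\times n}$ is modeled as $f(WH)$, with $W\in\R^{m\times r}$, $H\in\R^{r\times n}$, and a function $f$ acting on each entry. The sign function and the sigmoid are common choices~\cite{delsarte,awari}. For sparse, nonnegative data, Saul~\cite{saul22} proposed $f(x)=\max(0,x)$, which gives the ReLU Matrix Decomposition (RMD). Its least-squares formulation, called Fro-RMD, is
\begin{equation}
\inf_{W,H}\ \|X-\max(0,WH)\|_F^2 .
\label{eq:fro}
\end{equation}
Algorithms for this problem and its latent variant can be found in~\cite{seraghiti23,gillis26,saul26}. The exact version leads to the following notion, introduced by Seraghiti, Vandaele and Gillis~\cite{svg}.

\begin{definition}
For a nonnegative matrix $X$, $\rankrel(X)$ is the minimum rank of a real matrix $\Theta$ satisfying $\max(0,\Theta)=X$.
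\end{definition}

The model is motivated by the idea that sparsity can be traded for low rank: the identity matrix of any size has ReLU-rank at most three. Bounds of this kind are known for several structured families, such as block diagonal and block-sparse matrices~\cite{saul26,svg}. It is also shown in~\cite{svg} that Fro-RMD is NP-hard, that its infimum need not be attained, and that the ReLU-rank of $X$ is at least the sign-rank of its sign pattern minus one. These results leave open the rate of the trade. How many nonzeros does one unit of rank pay for when the positions have no structure? Would another nonlinearity pay for more?

Consider an $n$-by-$n$ matrix with about $d$ randomly placed nonzeros per column. The existing estimates come from the study of the sign-rank. Alon, Frankl and R\"odl~\cite{afr} counted sign matrices of low sign-rank by real algebraic geometry. In its usual form, based on Warren's theorem~\cite{warren,amy}, their argument gives a lower bound of about $d/2$, that is, one parameter per nonzero. They also proved the upper bound $2\Delta+1$, where $\Delta$ is the largest number of positive entries in a column, which amounts to four parameters per nonzero when $\Delta\sim d$. This construction was adapted to a clipped ReLU in~\cite{chanpuriya20}, and a bound in terms of arboricity was given in~\cite{chanpuriya21}. To our knowledge, the factor of four had not been reduced, and the optimal value of~\eqref{eq:fro} was not known for such matrices.

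In this paper, we show that the limit is two parameters per nonzero. Let $m\le n$, let $d\ge1$, and assume that $r$, $d$ and $\log n$ are $m^{o(1)}$. Our results are the following; those on random matrices hold with high probability.
\begin{itemize}
\item For $3\le r\le d$, the number of sign matrices with sign-rank at most $r$ and at most $dn$ positive entries is
\[
m^{(1+o(1))\lfloor (r-1)/2\rfloor (m+n)} .
\]
Warren's theorem gives the exponent $r(m+n)$.

\item Let $r\ge2$ and let the support of $X\ge0$ be random. Whatever the nonzero values and the monotone function $f$, the reduction of the squared error achieved by $f(WH)$ is at most $1+o(1)$ times that achieved by keeping the $\lfloor r/2\rfloor(m+n)$ largest entries of $X$.

\item RMD attains this limit when $r=o(d)$ and the nonzero values are independent samples from a fixed bounded distribution. In particular, for a random binary matrix with $\nnz(X)$ ones and $2\le r=o(d)$,
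\begin{equation}
\inf_{W,H}\|X-\max(0,WH)\|_F^2=\nnz(X)-(1+o(1))\Big\lfloor\frac r2\Big\rfloor(m+n).
\label{eq:binary}
\end{equation}

\item For square random matrices with $d\to\infty$, both the ReLU-rank and the sign-rank lie between $(1-o(1))d$ and $1.27d$.
\end{itemize}
Listing an entry by its position and its value also takes two numbers. In the regime we consider, RMD can therefore outperform such a list of equal size, to leading order, only by exploiting structure in the support.

The factor of two comes from the upper bound theorem for polytopes. If $W$ were fixed, that theorem would show that a sparse column of $\sgn(WH)$ carries only about $\frac r2\log m$ units of information. The difficulty is that both factors depend on the data, and neither is negligible when $m$ and $n$ are comparable. Our proof obtains the saving for the rows and for the columns at the same time.

\paragraph*{Outline of the paper}
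In Section~\ref{sec:count}, we bound the number of sparse sign matrices of given sign-rank (Theorem~\ref{th:count}). In Section~\ref{sec:peel}, we construct RMDs by peeling the support (Lemma~\ref{lem:peel}) and show that the count is tight (Corollary~\ref{cor:tight}). Section~\ref{sec:fro} gives the limit for monotone nonlinearities (Theorem~\ref{th:converse}) and shows that RMD attains it (Theorem~\ref{th:attain}). Section~\ref{sec:exact} deals with exact RMD (Theorem~\ref{th:exact}). Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\mathbf 1$ is a vector of ones.

\section{Sparse sign decompositions: an upper bound theorem}
\label{sec:count}

In this section, we count sparse sign matrices of low sign-rank. For $S\in\{-1,1\}^{m\times n}$, $\ranksg(S)$ is the minimum rank of a real matrix with nonzero entries whose signs are given by $S$. The \emph{positive set} of $S$ is $S_+=\{(i,j):S_{ij}=1\}$. For $X\ge0$, we write $S_X$ for the sign matrix whose positive set is the support of $X$. Subtracting a small constant from an exact RMD gives~\cite[Lemma~3.3]{svg}
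\begin{equation}
\ranksg(S_X)\le\rankrel(X)+1 .
\label{eq:signrelu}
\end{equation}

\subsection{Known tools}

We use three classical results. The first is Warren's theorem, in the version that allows zero signs.

\begin{lemma}[\cite{warren,pollackroy}; see Section 5 of~\cite{alon95}]
A list of $M$ real polynomials of degree at most $\delta\ge1$ in $\nu\ge1$ variables takes at most $\big(8e\delta(M+\nu)/\nu\big)^{\nu}$ sign vectors in $\{-1,0,1\}^M$.
\label{lem:warren}
\end{lemma}

The usual statement has $M$ in place of $M+\nu$ and assumes $M\ge\nu$; the form above follows by appending $\nu$ polynomials. Applied to the entries of $WH$, it shows that there are at most $(O(m))^{r(m+n)}$ sign matrices of sign-rank at most $r$, for $r\le m\le n$. Without a sparsity constraint, bounds of this type are essentially tight in great generality~\cite{sauermann}. The second result is a consequence of McMullen's upper bound theorem.

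\begin{lemma}[\cite{mcmullen}]
A polytope of dimension $k$ with at most $N$ facets has at most $2N^{\lfloor k/2\rfloor}$ vertices.
\label{lem:ubt}
\end{lemma}

The third is the fact that the chirotope of a vector configuration determines its covectors.

\begin{lemma}[Chapter 3 of~\cite{om}]
If $a_1,\dots,a_N$ span $\R^r$, then the set of sign vectors $(\sgn(a_i^\top x))_{i\in[N]}$, $x\in\R^r$, is determined by the signs of the determinants $\det(a_{i_1},\dots,a_{i_r})$.
\label{lem:chiro}
\end{lemma}

\subsection{Shallow cells of an arrangement}

Let $r\ge2$ and $q=\lfloor(r-1)/2\rfloor$. Let $A$ be a labeled family of $N\ge r$ nonzero vectors in $\R^r$. Its \emph{cells} are the connected components of the complement of the hyperplanes $a^\perp$, $a\in A$. The \emph{level} of a point $x$ is the number of $a\in A$ with $a^\top x>0$; it is constant on each cell.

Suppose now that $A$ is in general position, meaning that any $r$ of its vectors are linearly independent. For each subfamily $J$ of $r-1$ vectors, define $v_J$ by $v_J^\top x=\det(J,x)$. We call the vectors $\pm v_J$ the \emph{rays} of $A$, and we order them by their labels $(J,\pm)$ in a fixed way. The closure of a cell is a pointed cone whose extreme rays are among the rays of $A$. A \emph{flag} of a cell is a chain $K_1\subset\dots\subset K_r$ of faces of its closure with $\dim K_t=t$. The \emph{generators} of the flag are $v_1,\dots,v_r$, where $v_t$ is the first ray of $A$ contained in $K_t$. Set
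\[
\beta(N,\ell)=N^{q}\big(4r(\ell+1)\big)^r .
\]

The next lemma combines the sampling argument of Clarkson and Shor~\cite{cs} with the canonical triangulation of a cell~\cite{clarkson}. We include the proof because we need its dependence on $r$.

\begin{lemma}
Let $\ell\ge0$ be an integer.
\begin{enumerate}
\item[(i)] If $A$ is in general position, every point of a cell is a nonnegative combination of the generators of some flag of that cell.
\item[(ii)] If $A$ is in general position, the cells of level at most $\ell$ have at most $\beta(N,\ell)$ flags in total.
\item[(iii)] For any $A$, there are at most $\beta(N,\ell)$ cells of level at most $\ell$.
\end{enumerate}
\label{lem:shallow}
\end{lemma}

\begin{proof}
(i) Start with the closed cell $K_r$. Given a point of $K_t$, subtract the largest multiple of $v_t$ that leaves it in $K_t$. This multiple is finite because $K_t$ is pointed. For $t\ge2$, the result lies in a facet of $K_t$, which we take as $K_{t-1}$. For $t=1$, the result is zero.

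(ii) Keep each vector of $A$ independently with probability $1/(\ell+1)$. Say that a ray $v=\pm v_J$ survives if all of $J$ is kept and no $a$ with $a^\top v>0$ is kept. A ray of level at most $\ell$ survives with probability at least $e^{-1}(\ell+1)^{1-r}$. If fewer than $r$ vectors are kept, at most two rays survive. Otherwise, the cone $\{x:a^\top x\le0\text{ for all kept }a\}$ is pointed and the surviving rays are extreme rays of it. By Lemma~\ref{lem:ubt}, applied to a cross-section, there are at most $2N^q$ of them. Taking expectations, $A$ has at most $2eN^q(\ell+1)^{r-1}$ rays of level at most $\ell$.

The level of $K_1$ in a flag is at most that of the cell. Each ray lies on exactly $r-1$ of the hyperplanes, and these have independent normals, so it is the first member of $2^{r-1}(r-1)!$ flags. The product of the two bounds is at most $\beta(N,\ell)$.

(iii) Choose a point in each cell and perturb $A$ into general position without changing any sign at these points. The points still lie in distinct cells of the same levels, and (ii) applies.
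\end{proof}

\subsection{Counting sparse sign matrices}

Let $\mathcal N(m,n,r,d)$ be the number of $m$-by-$n$ sign matrices with sign-rank at most $r$ and at most $dn$ positive entries.

\begin{theorem}[Upper bound theorem for sparse sign matrices]
There is an absolute constant $C$ such that, for all $3\le m\le n$, $r\ge2$ and $d\ge1$,
\[
\mathcal N(m,n,r,d)\le m^{\lfloor (r-1)/2\rfloor(m+n)}\,(rd\log n)^{Crn}.
\]
\label{th:count}
\end{theorem}

The idea is to describe only a small sample of the rows of $W$ in detail. Each column of $H$ is then replaced by $r$ rays of the arrangement of this sample, as in the construction of shallow cuttings~\cite{matousek}. Finally, each remaining row of $W$ is located in the arrangement of the chosen rays. The sample is chosen so that both arrangements are visited only at low levels on average, and Lemma~\ref{lem:shallow} applies twice.

\begin{proof}
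Let $\Lambda=rd\log n>2$. All implied constants below are absolute. If $r>m$, the bound $2^{mn}$ suffices, so assume $r\le m$. Let $S=\sgn(WH)$ be one of the matrices to be counted. Denote the rows of $W$ by $w_i^\top$, the columns of $H$ by $h_j$, and the number of positive entries in column $j$ of $S$ by $d_j$. For $I\subseteq[m]$, let $A_I$ consist of the unit vectors $e_1,\dots,e_r$ and the vectors $w_i$, $i\in I$. After a small perturbation that preserves $S$, the family $A_{[m]}$ is in general position and every $h_j$ lies in one of its cells. For $v\in\R^r$, let
\[
P(v)=\{i\in[m]:w_i^\top v>0\}.
\]

\medskip
\noindent\textbf{Step 1: a sample of the rows.}
Let $\alpha=1/(r^2\log n)$. We claim that there is a set $I\subseteq[m]$ with $|I|\le2\alpha m$ such that
\begin{equation}
\alpha|P(v)|\le2|P(v)\cap I|+8r\log(2m)\qquad\text{for every ray $v$ of $A_{[m]}$.}
\label{eq:sample}
\end{equation}
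Put each index in $I$ independently with probability $\alpha$. If~\eqref{eq:sample} fails for $v$, then $|P(v)\cap I|$ is below half of its mean, and this mean exceeds $8r\log(2m)$. By Chernoff's bound, this has probability at most $(2m)^{-r}$. There are at most $2(2m)^{r-1}$ rays, so~\eqref{eq:sample} fails with probability at most $1/m\le1/3$. By Markov's inequality, $|I|>2\alpha m$ has probability at most $1/2$. This proves the claim, and we fix such a set $I$.

\medskip
\noindent\textbf{Step 2: a small set containing $S_+$.}
The cell of $A_I$ containing $h_j$ has level at most $d_j+r$. By Lemma~\ref{lem:shallow}(i), it has a flag such that $h_j$ is a nonnegative combination of its generators $v_{j,1},\dots,v_{j,r}$. If $w_i^\top h_j>0$, then $w_i^\top v_{j,t}>0$ for some $t$. Hence
\[
S_+\subseteq\Gamma:=\{(i,j): i\in P(v_{j,t})\text{ for some }t\in[r]\}.
\]
Since $v_{j,t}$ lies in the closure of the cell of $h_j$, every $i\in P(v_{j,t})\cap I$ satisfies $w_i^\top h_j>0$. Thus $|P(v_{j,t})\cap I|\le d_j$, and~\eqref{eq:sample} gives
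\begin{equation}
|\Gamma|\le\sum_{j,t}|P(v_{j,t})|\le\frac r\alpha\big(2dn+8rn\log(2m)\big)\le18\Lambda^4n .
\label{eq:gamma}
\end{equation}

\medskip
\noindent\textbf{Step 3: the number of possible sets $\Gamma$.}
We record four pieces of data.

(a) \emph{The set $I$.} There are at most $2^m$ choices.

(b) \emph{The signs of all $r$-by-$r$ determinants formed from the vectors and the rays of $A_I$.} There are at most $(2m)^r$ such vectors and rays, hence at most $(2m)^{r^2}$ determinants. Each is a polynomial of degree at most $r^2$ in the $r|I|$ coordinates of the sampled rows. By Lemma~\ref{lem:warren}, the number of choices is at most
\[
\exp\big(O(r^3|I|\log m)\big)=\exp(O(rm)).
\]
These signs include those of $w_i^\top v$ for every $i\in I$ and every ray $v$ of $A_I$. By Lemma~\ref{lem:chiro}, they determine the cells and faces of $A_I$ as sign vectors, and therefore its flags and the labels of their generators. The rays of $A_I$ span $\R^r$, since they include $\pm e_1,\dots,\pm e_r$. So the same lemma shows that (b) also determines the list of cells of any family of these rays.

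(c) \emph{The numbers $d_j$ and the flag chosen for each column.} There are at most $(e(d+1))^n$ sequences of $n$ nonnegative integers with sum at most $dn$. Given (a), (b) and the $d_j$, Lemma~\ref{lem:shallow}(ii) and the inequality of arithmetic and geometric means bound the number of choices of flags by
\[
\prod_{j=1}^n\beta(2m,d_j+r)\le(2m)^{qn}\big(4r(d+r+1)\big)^{rn}.
\]
Altogether, (c) has at most $m^{qn}\Lambda^{O(rn)}$ values.

(d) \emph{For each $i\notin I$, the cell containing $w_i$ in the family of the $nr$ vectors $v_{j,t}$.} Such a cell exists because, by general position, $w_i$ is not orthogonal to any ray of $A_I$. Let $k_i$ be its level. By~\eqref{eq:gamma}, $\sum_{i\notin I}k_i\le18\Lambda^4n$, so there are $\Lambda^{O(n)}$ choices for the $k_i$. Given these and (a)--(c), Lemma~\ref{lem:shallow}(iii) bounds the number of choices of cells by
\[
\prod_{i\notin I}\beta(nr,k_i)\le(nr)^{qm}\big(4r(18\Lambda^4+1)\big)^{rn}.
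\]
Here we padded the sequence $(k_i)$ with zeros to length $n$ before comparing means. Since $(n/m)^m\le e^n$, (d) has at most $m^{qm}\Lambda^{O(rn)}$ values.

The data (a)--(d) determine the sign of $w_i^\top v_{j,t}$ for all $i$, $j$ and $t$, and hence $\Gamma$. So there are at most $m^{q(m+n)}\Lambda^{O(rn)}$ possible sets $\Gamma$.

\medskip
\noindent\textbf{Step 4: conclusion.}
Outside $\Gamma$, all entries of $S$ equal $-1$. On $\Gamma$, they are the signs of at most $18\Lambda^4n$ quadratic polynomials in $r(m+n)$ variables. By Lemma~\ref{lem:warren}, each $\Gamma$ accounts for at most $\Lambda^{O(rn)}$ matrices $S$, which proves the theorem.
\end{proof}

\section{Constructing RMDs by peeling the support}
\label{sec:peel}

In this section, we give the construction behind all our upper bounds on the error and on the rank. We view a set $E\subseteq[m]\times[n]$ as the edge set of a bipartite graph whose vertices are the rows and the columns.

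\begin{definition}
A \emph{round} is specified by an ordered set $Z$ of vertices, called \emph{pivots}, no two of which are adjacent. During the round, every vertex outside $Z$ that has a neighbor in $Z$ deletes the edge to its first neighbor in $Z$. We say that $E$ is \emph{cleared in $L$ rounds} if some $L$ successive rounds, each applied to the edges that remain, delete all of $E$.
\end{definition}

A round costs two units of rank. Since the pivots can include both rows and columns, it may delete almost $m+n$ edges. The proof separates scales, as in the standard representation of a decision list by a threshold function. A round plays the role of the convex position argument used for diagonal and block diagonal matrices in~\cite{delsarte} and~\cite[Theorems~3.1 and~3.2]{svg}.

\begin{lemma}
Suppose that $E$ is cleared in $L$ rounds. For every $x\in\R^E$ and every $\eta>0$, there exist $W\in\R^{m\times2L}$ and $H\in\R^{2L\times n}$ such that
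\[
(WH)_e=x_e\quad\text{for }e\in E,\qquad(WH)_e<\eta\quad\text{for }e\notin E .
\]
\label{lem:peel}
\end{lemma}

\begin{proof}
We use induction on $L$ and prove, in addition, that the map $(W,H)\mapsto(WH)|_E$ has a surjective differential at the pair we construct. For $L=0$, the set $E$ is empty and $WH=0$.

Let the first round have pivots $Z$ and delete the set $F$, and let $E'=E\setminus F$. Let $(W',H')$ be given by the induction hypothesis for $E'$ and $x|_{E'}$. We give an integer weight $a_v$ to each vertex $v$. The pivots receive the weights $|Z|,\dots,2,1$, in their order. A vertex $u\notin Z$ whose first neighbor in $Z$ is $v$ receives $a_u=-a_v$. All other vertices receive $-|Z|-1$. For a position $e$ whose row and column are the vertices $u$ and $v$, let $\sigma_e=a_u+a_v$. The pivots have distinct weights and are pairwise nonadjacent, so
\[
\sigma_e=0\iff e\in F,\qquad\text{and}\qquad\sigma_e<0\ \text{ for all }e\in E' .
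\]

Introduce a variable $c_u$ for each vertex $u$ that deletes an edge, and set $c_v=1$ for all other vertices. There is thus one variable for each edge of $F$. For $\epsilon>0$, define
\begin{equation}
\Phi_e=(W'H')_e+c_uc_v\,\epsilon^{-\sigma_e}-\epsilon^{-2\sigma_e}.
\label{eq:phi}
\end{equation}
Each of the last two terms defines a matrix of rank at most one. Hence $\Phi=WH$, where $W$ and $H$ are obtained by appending two columns to $W'$ and two rows to $H'$.

On $E$, the right-hand side of~\eqref{eq:phi} is a polynomial in $(\epsilon,W',H',c)$. At $\epsilon=0$, it equals $(W'H')_e$ for $e\in E'$, and $(W'H')_e+c_u-1$ for the edge $e\in F$ deleted by $u$. We can therefore choose $c$ so that it equals $x$. At this point, its differential with respect to $(W',H',c)$ is block triangular and surjective. By the implicit function theorem, for all small $\epsilon>0$ there are parameters $(W'_\epsilon,H'_\epsilon,c_\epsilon)$, tending to $(W',H',c)$ as $\epsilon\to0$, for which $\Phi|_E=x$ and this differential is still surjective. By the chain rule, so is the differential with respect to $(W,H)$.

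Finally, let $e\notin E$, so that $\sigma_e\neq0$. As $\epsilon\to0$, we have $\Phi_e\to-\infty$ if $\sigma_e>0$, and $\Phi_e\to(W'H')_e<\eta$ if $\sigma_e<0$. Any sufficiently small $\epsilon$ completes the induction.
\end{proof}

\begin{corollary}
Suppose that $E$ is cleared in $L$ rounds. Then every nonnegative matrix $X$ with support contained in $E$ has ReLU-rank at most $2L+1$, and the sign matrix with positive set $E$ has sign-rank at most $2L+1$.
\label{cor:peel}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:peel} with $\eta=1$ and $x_e=X_e+1$. The matrix $WH-\mathbf 1\mathbf 1^\top$ equals $X$ on $E$ and is negative elsewhere. For the sign-rank, take $X_e=1$ on $E$.
\end{proof}

We can now show that the exponent in Theorem~\ref{th:count} is exact.

\begin{corollary}
Let $m\to\infty$, $n\ge m$ and $3\le r\le d$, with $d\log n=m^{o(1)}$. Then
\[
\log\mathcal N(m,n,r,d)=(1+o(1))\Big\lfloor\frac{r-1}2\Big\rfloor(m+n)\log m .
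\]
\label{cor:tight}
\end{corollary}

\begin{proof}
Let $q=\lfloor(r-1)/2\rfloor$. Since $r\le4q$, the upper bound follows from Theorem~\ref{th:count}. For the lower bound, fix sets $I_0$ of rows and $J_0$ of columns, each of size $t=\lfloor m/\log m\rfloor$. Join each column outside $J_0$ to any $q$ rows of $I_0$, and each row outside $I_0$ to any $q$ columns of $J_0$. The resulting set has at most $q(m+n)\le dn$ edges, and it is cleared in $q$ rounds with pivots $I_0\cup J_0$. By Corollary~\ref{cor:peel}, its sign matrix has sign-rank at most $2q+1\le r$. The number of such sets is
\[
\binom tq^{m+n-2t}\ge(t/q)^{q(m+n-2t)}=m^{(1-o(1))q(m+n)}.\qedhere
\]
\end{proof}

\section{Fro-RMD of sparse random matrices}
\label{sec:fro}

In this section, we determine the leading-order behavior of~\eqref{eq:fro}. From now on, $E$ is a random subset of $[m]\times[n]$ that contains each position independently with probability $p=d/m$, so that $d$ is the expected number of edges per column. The \emph{sparse regime} is
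\begin{equation}
m\to\infty,\qquad n\ge m,\qquad d\ge1,\qquad r,\ d,\ \log n\le m^{o(1)} .
\label{eq:regime}
\end{equation}
In particular, $r$ and $d$ may be constant. An event holds with high probability (w.h.p.) if its probability tends to one. For instance, $|E|=(1+o(1))dn$ w.h.p. We write $\topk_K(X)$ for the sum of the $K$ largest squared entries of $X$, or of all of them if $K>mn$. This is the reduction in squared error obtained by storing $K$ entries of $X$.

\subsection{A limit for all monotone nonlinearities}

We first show that a sparse sign matrix of low sign-rank cannot overlap much with $E$. A union bound of the same kind, based on Warren's estimate, was used for dense random sign matrices in~\cite[Appendix~E]{alman}.

\begin{lemma}
Assume~\eqref{eq:regime} with $r\ge1$, let $1\le D\le m^{o(1)}$, and fix $\varepsilon>0$. W.h.p., every sign matrix $S$ with $\ranksg(S)\le r+1$ and $|S_+|\le Dn$ satisfies
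\[
|S_+\cap E|\le\big(\lfloor r/2\rfloor+\varepsilon r\big)(m+n).
\]
\label{lem:overlap}
\end{lemma}

\begin{proof}
Let $k$ denote the right-hand side, so that $k\ge\varepsilon n$. By Theorem~\ref{th:count}, there are at most $m^{(\lfloor r/2\rfloor+o(r))(m+n)}$ such matrices. For each of them, Chernoff's bound gives
\[
\Pr\big(|S_+\cap E|\ge k\big)\le\Big(\frac{eDnp}{k}\Big)^k\le\Big(\frac{eDd}{\varepsilon m}\Big)^k=m^{-(1-o(1))k}.
\]
For large $m$, the product of the two bounds is at most $m^{-\varepsilon r(m+n)/2}$.
\end{proof}

\begin{theorem}
Assume~\eqref{eq:regime} with $r\ge2$, let $K=\lfloor r/2\rfloor(m+n)$, and fix $\varepsilon>0$. W.h.p., the following holds for all nonnegative matrices $X$ with support contained in $E$, all monotone functions $f:\R\to\R$, and all $W\in\R^{m\times r}$ and $H\in\R^{r\times n}$:
\[
\|X-f(WH)\|_F^2\ \ge\ \|X\|_F^2-(1+\varepsilon)\topk_K(X).
\]
\label{th:converse}
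\end{theorem}

\begin{proof}
Let $D=d^3\log^2n$. Assume that $|E|\le2dn$ and that the conclusion of Lemma~\ref{lem:overlap} holds with $\varepsilon/6$. Both events depend only on $E$ and hold w.h.p. We may suppose that $X\neq0$.

Let $Y=\max(0,f(WH))$. Since $X\ge0$, we have $\|X-Y\|_F\le\|X-f(WH)\|_F$. If $\|Y\|_F>2\|X\|_F$, then $\|X-Y\|_F>\|X\|_F$ and we are done. Otherwise, let
\[
\tau=\frac{2\|X\|_F}{\sqrt{Dn}},\qquad Q=\{e:Y_e>\tau\},
\]
so that $|Q|\le\|Y\|_F^2/\tau^2\le Dn$. Because $f$ is monotone, $Q$ is the positive set of one of the matrices $\pm\sgn(WH-\theta\mathbf 1\mathbf 1^\top)$, for some $\theta$ different from all entries of $WH$. This sign matrix has sign-rank at most $r+1$. As $r\le3\lfloor r/2\rfloor$, it follows that $|Q\cap E|\le(1+\varepsilon/2)K$.

The quantity $2X_eY_e-Y_e^2$ is at most $X_e^2$ on $Q\cap E$, at most $2\tau X_e$ on $E\setminus Q$, and at most zero outside $E$. Therefore,
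\begin{align*}
\|X\|_F^2-\|X-Y\|_F^2
&\le\sum_{e\in Q\cap E}X_e^2+2\tau\sqrt{2dn}\,\|X\|_F\\
&\le\Big(1+\frac\varepsilon2\Big)\topk_K(X)+\frac{4\sqrt2}{d\log n}\|X\|_F^2 .
\end{align*}
Since $X$ has at most $2dn$ nonzeros and $K\ge n$, we have $\|X\|_F^2\le2d\,\topk_K(X)$. The last term is thus at most $12\topk_K(X)/\log n$, which is at most $\frac\varepsilon2\topk_K(X)$ for large $n$.
\end{proof}

Note that the values of $X$ and the function $f$ may be chosen after seeing $E$, and that the factors need not be bounded. The bound also applies to the latent formulation of RMD~\cite{saul22}, because $\|Z-WH\|_F\ge\|X-\max(0,WH)\|_F$ whenever $\max(0,Z)=X$.

\subsection{The ReLU attains the limit}

Denote the best reduction in squared error achieved by RMD of rank $r$ by
\[
G_r(X)=\|X\|_F^2-\inf_{W\in\R^{m\times r},\,H\in\R^{r\times n}}\|X-\max(0,WH)\|_F^2 .
\]

\begin{theorem}
Assume~\eqref{eq:regime} with $2\le r=o(d)$. Let $X$ have support $E$, with nonzero values drawn independently from a fixed distribution on $(0,\infty)$ with essential supremum $x_{\max}<\infty$. Then, w.h.p.,
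\[
G_r(X)=(1+o(1))\,x_{\max}^2\Big\lfloor\frac r2\Big\rfloor(m+n).
\]
\label{th:attain}
\end{theorem}

\begin{proof}
Let $L=\lfloor r/2\rfloor$ and $K=L(m+n)$. The upper bound follows from Theorem~\ref{th:converse}, since $\topk_K(X)\le x_{\max}^2K$.

For the lower bound, fix $\delta\in(0,1)$ and call an entry \emph{large} if it is at least $(1-\delta)x_{\max}$. Entries are large independently with probability $cp$, for a constant $c>0$. Let $I_0$ be the first $\lceil\delta m\rceil$ rows and $J_0$ the first $\lceil\delta n\rceil$ columns. For a column outside $J_0$, the number of large entries in the rows $I_0$ is binomial with mean at least $c\delta d$. The same holds for a row outside $I_0$ and the columns $J_0$. Since $L=o(d)$, each of these numbers is at least $L$ with probability $1-o(1)$. By Markov's inequality, w.h.p.\ there are only $o(m+n)$ exceptions.

Select $L$ such entries for every nonexceptional row and column outside $I_0\cup J_0$. They form a set $E'$ of size at least $(1-\delta-o(1))K$, which is cleared in $L$ rounds with pivots $I_0\cup J_0$. By Lemma~\ref{lem:peel}, for every $\eta>0$ there is an RMD of rank at most $2L\le r$ that equals $X$ on $E'$ and lies in $[0,\eta)$ elsewhere. Its squared error is at most
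\[
\|X\|_F^2-\sum_{e\in E'}X_e^2+mn\eta^2 .
\]
Letting $\eta\to0$, we get $G_r(X)\ge(1-\delta)^2(1-\delta-o(1))\,x_{\max}^2K$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

Taking all nonzero values equal to one gives~\eqref{eq:binary}. Under the assumptions of Theorem~\ref{th:attain}, the ReLU is asymptotically optimal among all monotone nonlinearities. Moreover, the ranks $2L$ and $2L+1$ give the same reduction to leading order. At rank $2L$, our construction approaches its limiting error along unbounded factors. It thus makes use of the lack of closedness observed in~\cite[Proposition~2.1]{svg}.

\section{Exact RMD: the ReLU-rank of sparse random matrices}
\label{sec:exact}

In this section, we ask for all the nonzeros to be recovered. The lower bound follows quickly from Lemma~\ref{lem:overlap}. The upper bound is harder than in Theorem~\ref{th:attain}, where the edges between pivots could be discarded.

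\subsection{Bounds on the ReLU-rank}

\begin{theorem}
Let $d\to\infty$ and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $n\ge m$ and $d\log n=m^{o(1)}$, then w.h.p.\ every nonnegative matrix $X$ with support $E$ satisfies
\[
\min\{\rankrel(X),\ranksg(S_X)\}\ge(2-\varepsilon)\frac{dn}{m+n}.
\]
\item[(ii)] If $m=n$ and $d=o(n)$, then w.h.p.\ every nonnegative matrix with support contained in $E$ has ReLU-rank at most $1.27d$, and the sign matrix with positive set $E$ has sign-rank at most $1.27d$.
\end{enumerate}
In particular, if $m=n$ and $d=n^{o(1)}$, then w.h.p.\ both ranks lie between $(1-o(1))d$ and $1.27d$ for every nonnegative matrix with support $E$.
\label{th:exact}
\end{theorem}

\begin{proof}
For (i), let $r=\lfloor(2-\varepsilon)dn/(m+n)\rfloor$. If either rank is at most $r$, then $\ranksg(S_X)\le r+1$ by~\eqref{eq:signrelu}. Lemma~\ref{lem:overlap}, with $D=2d$ and $\varepsilon/8$, then gives
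\[
|E|\le\Big(\frac12+\frac\varepsilon8\Big)r(m+n)\le\Big(1-\frac\varepsilon4\Big)dn,
\]
which is false w.h.p.

For (ii), we show that $E$ is w.h.p.\ cleared in $(2/\lambda+2\delta+o(1))d$ rounds, where
\[
\lambda=3.16,\qquad\delta=10^{-3}.
\]
Since $4/\lambda+4\delta<1.27$, Corollary~\ref{cor:peel} then concludes the proof. The value of $\lambda$ is chosen so that the function $\kappa(z)=(1-e^{-\lambda z})(1-e^{-\lambda(1-z)})$ satisfies
\begin{equation}
\lambda\kappa(z)\le\lambda\big(1-e^{-\lambda/2}\big)^2<1.993\qquad\text{for all }z\in[0,1].
\label{eq:kappa}
\end{equation}
The first inequality holds because $\log\kappa$ is concave and symmetric about $1/2$.

\medskip
\noindent\textbf{Step 1: batches and classes.}
Fix a positive integer $g$; in Steps 1--4, all limits are taken with $g$ fixed. Let
\[
s=\lfloor\lambda/p\rfloor,\qquad b=\lfloor n/(gs)\rfloor\sim\frac d{\lambda g}\to\infty .
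\]
Split the first $bgs$ rows into $b$ ordered \emph{batches}, each made of $g$ \emph{classes} of $s$ rows. Within each class, give the rows the \emph{heights} $1/s,2/s,\dots,1$.

Each column independently joins a batch chosen uniformly among those whose rows contain none of its neighbors, if there is one. It then chooses a uniform class in that batch and a uniform height in $[0,1]$. No two vertices of a batch are adjacent. The columns, together with their choices, are independent and identically distributed.

Let $\theta$ be the probability that a column has no neighbor in at least one of $b-1$ given batches. Then
\[
\theta=1-\big(1-(1-p)^{gs}\big)^{b-1}\to1,\qquad\text{and}\qquad\frac{np\,\theta}{b-1}\to\lambda g .
\]
By symmetry among the batches, we have the following property.
\begin{quote}
$(\ast)$\quad Given any nonempty set of neighbors of a column within one batch, the column joins each other batch with probability $\theta/(b-1)$.
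\end{quote}
Fewer than $gs$ rows are in no batch. The expected number of edges with an endpoint in no batch is therefore at most $gsd+(1-\theta)dn=o(dn)$.

\medskip
\noindent\textbf{Step 2: the rounds.}
We process the batches in order, with two rounds for each class. In both rounds, the pivots are all the vertices of the batch, and the class is listed first. It is listed by increasing height in one round and by decreasing height in the other. The total number of rounds is
\[
2gb\le2n/s=(2/\lambda+o(1))d .
\]

Consider an edge $uv$ such that the batch of $u$ precedes the batch $B$ of $v$. Call it \emph{deferred} if, in the original graph $E$, the vertex $v$ has both a lower and a higher neighbor than $u$ in the class of $u$. An edge that is not deferred is gone by the end of the two rounds of that class. Let $D(u,B)$ be the number of deferred edges from $u$ to $B$. In each of the $2g$ rounds of $B$, the vertex $u$ deletes one edge to $B$ if it still has any. Hence at most $\max(0,D(u,B)-2g)$ edges from $u$ to $B$ survive.

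\medskip
\noindent\textbf{Step 3: two moments of $D(u,B)$.}
Condition on the batch, the class and the height $z$ of $u$. We claim that the mean of $D(u,B)$ is $\lambda g\kappa(z)+o(1)$ and that its variance is at most $\lambda g\kappa(z)+o(1)$, uniformly in $z$ and $B$.

Suppose first that $u$ is a row. A given column is adjacent to $u$, and to both a lower and a higher row of its class, with probability
\[
p\big(1-(1-p)^{zs-1}\big)\big(1-(1-p)^{s-zs}\big)=p\,(\kappa(z)+o(1)).
\]
By $(\ast)$, it then joins $B$ with probability $\theta/(b-1)$. So $D(u,B)$ is binomial with mean $\lambda g\kappa(z)+o(1)$, and the claim follows.

Suppose next that $u$ is a column, and let $N$ be its number of neighbors in $B$. The unconditional probability of joining a given batch is $(1+o(1))/b$. By $(\ast)$, our conditioning thus multiplies the probability of each value $N\ge1$ by the same factor $1+o(1)$. Without conditioning, $N$ is binomial with parameters $gs$ and $p$. Hence
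\[
\E N\to\lambda g,\qquad\E N(N-1)\to(\lambda g)^2 .
\]
Now also fix the neighbors of $u$, and let $i\neq i'$ be two rows of $B$. By $(\ast)$, any other given column is adjacent to $i$, and lies below $u$ in the class of $u$, with probability
\[
p\cdot\frac\theta{b-1}\cdot\frac zg=\frac{\lambda z+o(1)}n .
\]
For lying above $u$, replace $z$ by $1-z$. The column lies in the class of $u$ and is adjacent to both $i$ and $i'$ with probability $O(p/n)=o(1/n)$. The columns are independent. Therefore the four numbers of lower and higher neighbors of $i$ and $i'$ in this class are asymptotically independent Poisson variables, with means $\lambda z$ and $\lambda(1-z)$. It follows that an edge from $u$ to $B$ is deferred with probability $\kappa(z)+o(1)$, and that two such edges are both deferred with probability $\kappa(z)^2+o(1)$. Writing $D=D(u,B)$, we obtain
\[
\E D=\lambda g\kappa(z)+o(1),\qquad\E D(D-1)=(\lambda g\kappa(z))^2+o(1),
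\]
which proves the claim.

\medskip
\noindent\textbf{Step 4: few edges survive.}
By~\eqref{eq:kappa}, the conditional mean and variance of $D(u,B)$ are both below $2g$ for large $n$. Thus
\[
\E\max(0,D(u,B)-2g)\le\E\big|D(u,B)-\E D(u,B)\big|\le\sqrt{2g}.
\]
Summing over at most $2nb$ pairs $(u,B)$, the expected number of surviving edges is at most
\[
2nb\sqrt{2g}+o(dn)\le\frac{dn}{\sqrt g}
\]
for large $n$, because $2\sqrt2<\lambda$.

Let $\gamma=(\delta/e)^2$, and let $\mathcal A$ be the event that some sequence of at most $2n/s$ rounds leaves at most $\gamma dn$ edges of $E$. By Markov's inequality, $\liminf\Pr(\mathcal A)\ge1-1/(\gamma\sqrt g)$. The event $\mathcal A$ does not depend on $g$, so it holds w.h.p.

\medskip
\noindent\textbf{Step 5: clearing the remainder.}
We first check that, w.h.p., every nonempty subgraph of $E$ with at most $\gamma dn$ edges has a vertex of degree less than $\delta d$. Suppose that one does not, and let $t$ be the size of its larger side. It has at least $\delta dt$ edges, so $t\le\gamma n/\delta$, and some $t$-by-$t$ submatrix contains at least $\delta dt$ positions of $E$. With $y=et/(\delta n)\le1/e$, the probability that such a submatrix exists is at most
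\[
\Big(\frac{en}t\Big)^{2t}y^{\delta dt}=\big(e^4\delta^{-2}y^{\delta d-2}\big)^t\le\big(\delta^{-2}e^{6-\delta d}\big)^t
\]
for large $d$. The sum over $t\ge1$ tends to zero.

Consequently, the vertices can be ordered so that each has at most $k=\lfloor\delta d\rfloor$ earlier neighbors through the surviving edges. Perform $k$ rounds with all the rows as pivots, in this order. Each column loses all its earlier neighbors. Every edge still present joins a row to an earlier column, so each row has degree at most $k$. Then $k$ rounds with all the columns as pivots clear the graph. This uses at most $2\delta d$ additional rounds, as required.
\end{proof}

\subsection{Arbitrary distributions of the values}

For square matrices and growing rank, the two bounds control Fro-RMD without any assumption on the distribution of the nonzero values, and without requiring $r=o(d)$.

\begin{corollary}
Assume~\eqref{eq:regime} with $m=n$ and $r\to\infty$. Let $X$ have support $E$, with nonzero values drawn independently from any distribution on $(0,\infty)$, possibly depending on $n$. Then, w.h.p.,
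\[
\topk_{\lfloor0.78rn\rfloor}(X)\le G_r(X)\le(1+o(1))\topk_{rn}(X).
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{th:converse}. For the lower bound, break ties between entries of $X$, including its zeros, uniformly at random. The positions of the $\lfloor0.78rn\rfloor$ largest entries then form a uniformly random set of that size. This set can be coupled so as to lie, w.h.p., in a random set containing each position independently with probability $0.785r/n$. By Theorem~\ref{th:exact}(ii), the matrix obtained by keeping only these entries has ReLU-rank at most $1.27\cdot0.785\,r<r$.
\end{proof}

\section{Conclusion}

We counted sparse sign matrices of low sign-rank, and found that the exponent is governed by the upper bound theorem for polytopes on the row side and on the column side simultaneously. In the regime~\eqref{eq:regime}, this limits every NMD with a monotone nonlinearity to one randomly placed entry per two parameters. RMD reaches the limit when $2\le r=o(d)$ and the values are independent samples from a fixed bounded distribution, which settles the leading-order behavior of Fro-RMD for these matrices. For exact RMD of square random matrices with $d\to\infty$ and $d=n^{o(1)}$, we proved that between $2-o(1)$ and $2.54+o(1)$ parameters per nonzero are needed, but we did not determine the exact constant. Two further questions are left open. The first is the optimal error when $d$ is a fixed power of $m$. The second is whether comparable performance is possible with well-scaled factors, since the entries in our constructions span a very wide range.

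\end{document}
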